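\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\dbar}{\bar{\partial}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Kcut}{K_{\rm cut}}
\newcommand{\Kcon}{K_{\rm con}}
\newcommand{\Kbdy}{K_{\rm bdy}}

\begin{document}
\title{Converses to the Cauchy Integral Bound on Norms of Functions of a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega$ be an open set containing the spectrum of an $n$ by $n$ matrix $A$, and let
$K(\Omega)$ be the smallest $K$ such that $\|f(A)\| \le K \|f\|_\Omega$ for all bounded analytic
$f$. The classical way to bound $K(\Omega)$ is to integrate the norm of the resolvent. We prove
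converses to this bound. For every $\Omega$, the Cauchy--Pompeiu formula with the best complex
cutoff function overestimates $K(\Omega)$ by a factor of at most $cn$, where $c$ is a (large)
absolute constant. Hence pseudospectra determine the optimal $K$ value of every set to within a
factor of order $n$, and this order cannot be improved. If $\Omega \ne \C$ has simply connected
components, the best ordinary contour is within a factor $15n$; for sets with many holes,
contours do not suffice. For a fixed bounded $\Omega$, the factor $cn$ can be replaced by one
independent of the dimension if, on a fixed neighborhood of $\partial\Omega$, the second singular
value of the resolvent is uniformly bounded and at most half the first. If $\partial\Omega$ also
lies on a regular curve, the integral of the resolvent norm over $\partial\Omega$ itself is optimal
up to such a factor times a logarithm. This limits what any method can gain over the Cauchy
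bound in the nearly rank one regime identified by Greenbaum and Wellen.
\end{abstract}

\paragraph{2000 Mathematical subject classifications\,:}47A25 ; 47A30 ; 15A60

\noindent{\bf Keywords\,:}{ spectral set, resolvent, pseudospectrum, Kreiss matrix theorem}

\section{Introduction}
Let $A$ be an $n$ by $n$ matrix with resolvent $R(z) = (zI-A)^{-1}$, and let $\Omega \subset \C$ be
an open set containing the spectrum $\Sp(A)$. The optimal $K$ value for $\Omega$ is
\[
K(\Omega) := \sup \{ \|f(A)\| : f \mbox{ analytic in } \Omega,~ \|f\|_\Omega \le 1 \} ,
\]
where $\|f\|_\Omega = \sup_\Omega |f|$. When $\Omega$ is bounded by piecewise smooth curves, the Cauchy
integral formula shows that $K(\Omega)$ is at most
\begin{equation}
\Kbdy(\Omega) := \frac{1}{2\pi} \int_{\partial\Omega} \|R(z)\|\,|dz| . \label{Kbdy}
\end{equation}

Much effort has gone into doing better than (\ref{Kbdy}). For the 2-norm, a convex set containing
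the numerical range has $K \le 1+\sqrt2$ \cite{CP}, and in fact $K \le 2$ \cite{Jin,LS}. The double layer
potential behind these results also gives bounds for other sets \cite{CG,CG2,PT}. Greenbaum and
Wellen \cite{GW} compared such bounds with (\ref{Kbdy}), and found that (\ref{Kbdy}) is often the smaller
when the boundary passes near ill-conditioned eigenvalues. In one of their examples the double layer
bound is $40.13$, the Cauchy bound is $27.95$, and a computed lower bound on $K$ is $21.54$. They traced
this to the resolvent being close to a rank one matrix (see also \cite{GKS}). The recently improved
double layer bound has the same difficulty \cite[Section 4.5]{CG2}. This raises the question of whether
the fault lies with that method, or whether there is simply little to gain. How far can a Cauchy
bound be from the truth?

A general answer requires some freedom in the choice of the formula. One may move the contour, which gives
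\[
\Kcon(\Omega) := \inf_U \Kbdy(U) ,
\]
where $U$ ranges over smoothly bounded open sets that contain $\Sp(A)$ and have compact closure in $\Omega$.
One may also spread the contour out. Call $\chi \in C_c^\infty(\Omega)$ a {\em cutoff} if $\chi = 1$ near
$\Sp(A)$. With $\omega$ denoting area, the Cauchy--Pompeiu formula (the basis of the functional
calculus in \cite{Dynkin}) reads
\begin{equation}
f(A) = -\frac1\pi \int f(z) R(z)\, \dbar\chi(z)\,d\omega(z) , \label{Pompeiu}
\end{equation}
and it bounds $K(\Omega)$ by
\[
\Kcut(\Omega) := \inf_\chi \frac1\pi \int \|R(z)\|\,|\dbar\chi(z)|\,d\omega(z) .
\]
It is essential that $\chi$ may take {\em complex} values. Our main result is that
\begin{equation}
K(\Omega) \le \Kcut(\Omega) \le c\,n\,K(\Omega) \label{mainintro}
\end{equation}
for {\em every} matrix and {\em every} open set containing its spectrum, with an absolute constant $c$.
Nothing is assumed about the smoothness or connectivity of $\Omega$. If $\Omega \neq \C$ has simply connected
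components, then also $\Kcon(\Omega) \le 15\,n\,K(\Omega)$. In contrast, for a $2$ by $2$ matrix and a
disk with $m$ circular holes, $\Kcon/K$ can be of order $\sqrt{\log m}$ or more.

For bounded $\Omega$ we prove (\ref{mainintro}) with $n$ replaced by an effective dimension
$n_\Omega \le n$, which measures how far $\log\|R\|$ is from being harmonic near $\partial\Omega$.
Where the resolvent is close to rank one, this is controlled by its {\em second} singular value,
however large $\|R\|$ and $n$ may be. If $\Omega$ is bounded and $\partial\Omega$ lies on an
$M$-regular curve (see section \ref{known}), we obtain for the original bound (\ref{Kbdy})
\begin{equation}
\Kbdy(\Omega) \le c_M\, n_\Omega \log\left( \frac{2 \max_{\partial\Omega}\|R\|}
{\operatorname{mean}_{\partial\Omega}\|R\|} \right) K(\Omega) . \label{bdyintro}
\end{equation}
Thus when $n_\Omega$ is bounded, no method can improve on (\ref{Kbdy}) by more than a constant times this logarithm.

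The closest earlier result is the Kreiss matrix theorem, by which the resolvent norm determines
$\sup_k\|A^k\|$ to within a factor $en$ \cite{Spijker}. Vitse \cite{Vitse} proved a version for bounded
analytic functions in the disk. Toh and Trefethen \cite{TT} proved one for Faber polynomials, whose
dimensional bound assumes a smooth boundary. We know of no earlier result for arbitrary sets.
Since $\Kcut$ depends only on the function $\|R\|$, (\ref{mainintro}) shows that matrices with identical
pseudospectra have optimal $K$ values within a factor $cn$ of each other on every set. For an individual
$f$ there is no such bound on the ratio of the norms $\|f(A)\|$ \cite{RR}, although there is one if {\em all}
singular values of the resolvents agree (see \cite{RW}).

The paper is arranged as follows. Section \ref{prelim} fixes notation and lists the results that we
quote. In section \ref{entries} we show that the plane can be divided into $O(n)$ pieces, on each of which
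a single entry of the resolvent is comparable to its norm. Section \ref{relation} derives the converse
inequalities from this and treats the nearly rank one case. Section \ref{applications} gives applications
to pseudospectra, a Kreiss matrix theorem for arbitrary bounded open sets, and the examples.
Section \ref{summary} contains some closing remarks.

\section{Notation and Earlier Results} \label{prelim}

\subsection{Notation}
Unless the 2-norm is specified, $\|\cdot\|$ is the operator norm induced by any norm on $\C^n$.
The letter $c$ denotes positive absolute constants, which may change from line to line.
We write $D(z,r)$ for an open disk, $|S|$ for the area of $S$, and
$\dbar = \frac12(\partial_x + i\partial_y)$. We will use the elementary inequality
\begin{equation}
\int_S \frac{d\omega(z)}{|z-w|} \le 2\sqrt{\pi |S|} . \label{areaineq}
\end{equation}
For real $\chi$ we have $|\dbar\chi| = \frac12|\nabla\chi|$, so smoothing the indicator function of $U$ gives
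$K \le \Kcut \le \Kcon$. For the 2-norm, (\ref{Pompeiu}) also gives $\|F(A)\| \le \Kcut(\Omega)\|F\|_\Omega$
for matrix-valued $F$.

Spectral sets are usually taken to be closed and tested with rational functions. By Runge's theorem,
the optimal $K$ for a compact set $X \supset \Sp(A)$ is the supremum of $K(\Omega)$ over open
$\Omega \supset X$. So (\ref{mainintro}) also holds for $X$, with $\Kcut(X) := \sup_{\Omega \supset X}\Kcut(\Omega)$.

Let $p$ be the minimal polynomial of $A$, and put
\[
\Phi(z) := p(z) R(z) .
\]
Then $\Phi(z) = q_z(A)$, where $q_z(x) = (p(z)-p(x))/(z-x)$ is monic of degree $\deg p - 1$ in $x$.
Hence $\Phi$ is a matrix polynomial that vanishes nowhere, and $\log\|\Phi\|$ is continuous and subharmonic.
Its Riesz measure
\[
\nu := \frac{1}{2\pi}\Delta \log\|\Phi\|
\]
is positive and has no atoms. Since $\log\|\Phi(z)\| = (\deg p - 1)\log|z| + O(1)$ at infinity,
$\nu(\C) \le n-1$. Off the spectrum, $\nu = \frac{1}{2\pi}\Delta\log\|R\|$.
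For bounded $\Omega$, define the {\em effective dimension}
\begin{equation}
n_\Omega := \inf \left\{ k + \nu\Big( \bigcup_{i=1}^k D(z_i,4\rho_i) \Big) :
\partial\Omega \subset \bigcup_{i=1}^k D(z_i,\rho_i) \right\} . \label{neff}
\end{equation}
Covering with one disk shows that $1 \le n_\Omega \le n$. For unbounded $\Omega$, set $n_\Omega := n$.

\subsection{Results That We Quote} \label{known}
The first result is Whitney's partition of unity \cite[Section 1.4]{Hormander}. Let $Z$ be a finite
set, $\delta(z) = \dist(z,Z)$, and $0 < \tau < 1/2$. There is a smooth, nonnegative partition of unity
$\{\psi_\alpha\}$ on $\C \setminus Z$, subordinate to disks $D(z_\alpha,\tau\delta(z_\alpha))$, such that
the overlap of the disks and the functions $\delta\,|\nabla\psi_\alpha|$ are bounded by a constant depending
only on $\tau$.

The second is needed only for (\ref{bdyintro}). A curve $\Gamma$ is {\em $M$-regular} if
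$\operatorname{length}(\Gamma \cap D(z,r)) \le Mr$ for every disk. Convex curves are $2\pi$-regular.
The following is a standard consequence of David's theorem \cite{David}; see \cite[Chapter 4]{Tolsa}.

\begin{theorem} \label{thm:david}
For each $M$ there is a constant $c_M$ such that every compact subset $S$ of an $M$-regular curve carries
a positive measure $\mu$ with $\mu(S) \ge \operatorname{length}(S)/c_M$ and
$\left| \int (z-w)^{-1} d\mu(z) \right| \le 1$ for all $w \notin S$.
\end{theorem}

Two further results are quoted in the examples where they are used.

\section{A Few Entries Control the Resolvent} \label{entries}
By an {\em entry} we mean a linear functional $\ell$ of norm at most one on the space of matrices.
We say that $\ell$ {\em dominates} on a set if
\[
|\ell(\Phi(z))| \ge \tfrac14 \|\Phi(z)\|
\]
at each point of the set. Off the spectrum, this means that $|\ell(R(z))| \ge \frac14\|R(z)\|$.

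Fix $L := 10^4$. A {\em ring} $Q$ with center $\xi$, and its enlargement $Q^*$, are sets of the form
\[
Q = \{ z : a \le |z-\xi| \le b \} ,~~~ Q^* = \{ z : a/(2L) < |z-\xi| < 2Lb \} ,~~~ 0 \le a < b \le \infty .
\]
Disks and their exteriors are included.

\subsection{A Single Ring}
The first lemma says that one entry dominates on a ring of any modulus, provided that $\nu$ is small at each
scale. The proof is a maximal term argument of the kind used in Wiman--Valiron theory.

\begin{lemma} \label{lem:ring}
Suppose that $\nu( Q^* \cap \{ t \le |z-\xi| \le L^2 t \} ) \le \frac14$ for every $t > 0$.
Then some entry dominates on $Q$.
\end{lemma}

\begin{proof}
Take $\xi = 0$. We may assume that $0 < a < b < \infty$, since the other cases follow by taking a convergent
sequence of entries. Let $\nu'$ be the restriction of $\nu$ to $Q^*$. The function
$\log\|\Phi(z)\| - \int \log|z-\zeta|\,d\nu'(\zeta)$ is harmonic in $Q^*$, so it equals
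$\alpha\log|z| + \operatorname{Re} H(z)$ with $\alpha$ real and $H$ analytic in $Q^*$.
Put $\Psi = e^{-H}\Phi$. The mean of $\log\|\Psi\|$ over the circle $|z| = t$ is
\[
u(t) = \alpha \log t + \int \log\max(t,|\zeta|)\,d\nu'(\zeta) .
\]
For $z \in Q^*$ and $t = |z|$, divide the plane into the sets $tL^{2i-1} \le |\zeta| < tL^{2i+1}$, $i \in \mathbb{Z}$,
each of $\nu'$-measure at most $\frac14$. This gives
\[
\log\|\Psi(z)\| - u(t) \le \int \log\left( 1 + \min\left( \frac{t}{|\zeta|},\frac{|\zeta|}{t} \right) \right) d\nu'(\zeta)
\le \frac14\left( \log 2 + \frac{2L}{L^2-1} \right) \le \log\frac43 .
\]
Therefore
\begin{equation}
e^{u(t)} \le \max_{|z|=t}\|\Psi(z)\| \le \tfrac43 e^{u(t)} . \label{maxmod}
\end{equation}

As a function of $\log t$, $u$ is convex with right derivative $\beta(t) = \alpha + \nu'(\{|\zeta| \le t\})$.
Fix $t \in [a,b]$ and an integer $k$ with $|k - \beta(t)| \le \frac12$. On $[t/L,Lt]$ we have
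$|\beta - k| \le \frac34$, so $u(L^{\pm1}t) \le u(t) + (\pm k + \frac34)\log L$.
Write $\Psi(z) = \sum_j \Psi_j z^j$, and apply Cauchy's estimate on $|z| = Lt$ when $j > k$ and on
$|z| = t/L$ when $j < k$. We get $\|\Psi_j\| t^j \le \frac43 L^{3/4 - |j-k|} e^{u(t)}$. Summing, and then using
the first inequality in (\ref{maxmod}),
\begin{equation}
\sum_{j \ne k} \|\Psi_j\| t^j \le \frac83 \frac{L^{3/4}}{L-1} e^{u(t)} \le \frac13 e^{u(t)} ,~~~~
\|\Psi_k\| t^k \ge \frac23 e^{u(t)} . \label{maxterm}
\end{equation}
So the $k$th term is strictly larger than the sum of all the others. At most one index has this property,
and the property persists under small changes of $t$. Hence $k$ is the same for all $t \in [a,b]$.

Choose an entry $\ell$ with $\ell(\Psi_k) = \|\Psi_k\|$. By (\ref{maxterm}) and (\ref{maxmod}),
$|\ell(\Psi(z))| \ge \frac13 e^{u(|z|)} \ge \frac14\|\Psi(z)\|$ on $Q$. Multiplying by $|e^{H(z)}|$ completes the proof.
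\end{proof}

\subsection{A Partition of Unity}
A Whitney decomposition of the complement of $N$ points has infinitely many pieces. The next lemma merges all
but $O(N)$ of them into rings. Decompositions of this type are familiar in computational geometry.

\begin{lemma} \label{lem:partition}
Let $Z$ consist of $N \ge 1$ points, and let $\delta(z) = \dist(z,Z)$. There are smooth functions
$\varphi_1,\ldots,\varphi_J : \C \to [0,1]$ with sum $1$ and $J \le cN$, such that
\begin{enumerate}
\item[(i)] $\dbar\varphi_j$ has compact support and $\int |\dbar\varphi_j(z)|\,|z-w|^{-1} d\omega(z) \le c$ for all $w$;
\item[(ii)] $\supp\varphi_j$ lies in a ring $Q_j$, with center $\xi_j$, such that $\delta(z) \ge \frac12|z-\xi_j|$ on $Q_j^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L_1 = 8L$. For nonempty $S \subset Z$, let $a_S$ be the diameter of $S$ and let
$b_S = \dist(S, Z \setminus S)$, with $b_Z = \infty$. Call $S$ a {\em cluster} if $b_S > 8L_1^2 a_S$.
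If two clusters $S$ and $S'$ met and neither contained the other, we would have
$a_S < b_S \le a_{S'} < b_{S'} \le a_S$. So any two clusters are nested or disjoint, and there are fewer than $2N$ of them.

For each cluster pick $x_S \in S$, and let $Q_S = \{ L_1 a_S \le |z-x_S| \le b_S/L_1 \}$, so that
$Q_S^* = \{ 4a_S < |z-x_S| < b_S/4 \}$. For $z \in Q_S^*$ we have
\[
\tfrac34|z-x_S| \le \delta(z) \le |z-x_S| ,~~~~ S = Z \cap D(z,2\delta(z)) .
\]
Thus $Q_S$ satisfies (ii), and the rings $Q_S$ are pairwise disjoint. Let $\theta_S$ be a smooth radial function about $x_S$, with
values in $[0,1]$ and support in $Q_S$, that equals $1$ for $2L_1a_S \le |z-x_S| \le b_S/(2L_1)$ and
satisfies $|\nabla\theta_S| \le c/|z-x_S|$. Its gradient is supported in at most two annuli, each with ratio of radii $2$, so
(\ref{areaineq}) gives (i) for $\theta_S$. The sum $\Theta = \sum_S \theta_S$ satisfies $0 \le \Theta \le 1$ and
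$|\nabla\Theta| \le c/\delta$. It equals $1$ near $Z$, because single points are clusters.

Let $\{\psi_\alpha\}$ be the Whitney partition with $\tau = 1/L_1$. We take the $\varphi_j$ to be the functions
$\theta_S$ together with those functions $(1-\Theta)\psi_\alpha$ that are not identically zero.
The latter satisfy (i) by (\ref{areaineq}), and they satisfy (ii) with $Q_j$ the closure of the Whitney disk. It remains to
count them.

Order $Z$ as $x_1,\ldots,x_N$ so that each $x_k$, $k \ge 2$, is a point of $Z$ farthest from
$\{x_1,\ldots,x_{k-1}\}$, and let $m_k$ be its distance from that set. Then $m_2 \ge m_3 \ge \cdots$, and for $t>0$ every
point of $Z$ is within distance $t$ of $Z_t := \{x_1\} \cup \{x_k : m_k > t\}$.

Suppose that $\Theta(z) < 1$. Write $\delta = \delta(z)$, let $x \in Z$ be nearest to $z$, and put
$\epsilon = 1/(8L_1)$. We claim that some $y \in Z$ has $\epsilon\delta < |y-x| \le \delta/\epsilon$. If not, the set
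$S = \{ y \in Z : |y-x| \le \epsilon\delta \}$ has $a_S \le \delta/(4L_1)$ and $b_S \ge 7L_1\delta$.
It is then a cluster with $\delta \le |z-x_S| \le 2\delta$, so $\theta_S(z) = 1$, a contradiction.

Now take $t = \epsilon\delta/3$, and choose $x',y' \in Z_t$ within distance $t$ of $x$ and $y$. These points are distinct.
If $x_k$ is the later of the two in our ordering, then $t < m_k \le |x'-y'| \le c\delta$ and $|z-x_k| \le c\delta$.
Hence $z$ belongs to one of the $N-1$ sets
\[
\{ z : |z-x_k| \le c\,m_k ,~ \delta(z) \ge m_k/c \} ,~~~ k = 2,\ldots,N .
\]
The Whitney disks that meet the $k$th set have radii comparable to $m_k$ and bounded overlap, so there are at
most $c$ of them. Therefore $J \le cN$.
\end{proof}

\subsection{Dominating Entries}

\begin{theorem} \label{thm:entries}
\begin{enumerate}
\item[(a)] There is a partition of unity $\varphi_1,\ldots,\varphi_J$ on $\C$, with $J \le cn$ and with property (i) of
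Lemma \ref{lem:partition}, such that for each $j$ some entry $\ell_j$ dominates on $\supp\varphi_j$.
\item[(b)] If $\Omega$ is bounded, there is a partition of unity with $J \le c\,n_\Omega$ and with property (i), such that
a dominating entry $\ell_j$ exists for each $j$ for which $\supp\varphi_j$ meets $\partial\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), let $\nu_0 = \nu$. In case (b), choose a cover as in (\ref{neff}) with $k + \nu(V) \le 2n_\Omega$, where
$V = \bigcup_i D(z_i,4\rho_i)$, and let $\nu_0$ be the restriction of $\nu$ to $V$.

Let $\eta > 0$ be a small absolute constant, to be fixed below. Call a closed disk {\em heavy} if its
$\nu_0$-measure exceeds $\eta$. Since $\nu_0$ is finite and has no atoms, the radii of heavy disks are bounded away from $0$.
Select disjoint heavy disks one at a time, for as long as possible, each with radius at most twice the infimum of the radii
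then available. At most $\nu_0(\C)/\eta$ disks are selected. Let $Z$ consist of their centers and one arbitrary point.
In case (b), add the points $z_i$ and $z_i+\rho_i$, $i = 1,\ldots,k$. Then $Z$ has at most $cn$ points in case (a), and
at most $c\,n_\Omega$ points in case (b).

A heavy disk with center $z$ and radius $t$ meets a selected disk, and the first one that it meets has radius at most
$2t$. Hence $\delta(z) \le 3t$. It follows that no closed disk with center $z$ and radius $\delta(z)/4$ is heavy.

Apply Lemma \ref{lem:partition} to $Z$. By (ii), for $z \in Q_j^*$ the closed disk with center $z$ and radius $|z-\xi_j|/8$ has
$\nu_0$-measure at most $\eta$. Each set $Q_j^* \cap \{ t \le |z-\xi_j| \le L^2t \}$ is covered by at most $c_0$ such disks, where $c_0$ is
absolute. Take $\eta = 1/(4c_0)$. In case (a), Lemma \ref{lem:ring} now applies to every $Q_j$.

In case (b), it applies once we show that $Q_j^* \subset V$ whenever $Q_j$ meets $\partial\Omega$. Let $a < b$ be the radii of
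$Q_j$, and let $z \in Q_j \cap D(z_i,\rho_i)$. By (ii), neither $z_i$ nor $z_i+\rho_i$ lies in $Q_j^*$. If both were within distance
$a/(2L)$ of $\xi_j$, then $\rho_i \le a/L$ and $|z-z_i| \ge a - a/(2L) > \rho_i$, which is false. So one of them is at distance at least $2Lb$ from
$\xi_j$, and therefore $(2L-1)b < 2\rho_i$. Every point of $Q_j^*$ is then within $(2L+1)b < 3\rho_i$ of $z$, and so lies in $D(z_i,4\rho_i)$.
\end{proof}

\section{Relation between the Optimal $K$ and the Cauchy Bounds} \label{relation}

\subsection{Arbitrary Sets}
The proof of the main theorem combines Theorem \ref{thm:entries} with two tools from the theory of analytic capacity:
a duality in the manner of Garabedian, and Vitushkin's localization operator (see \cite{Gamelin,Tolsa}).

\begin{theorem} \label{thm:main}
There is an absolute constant $c$ such that, for every $n$ by $n$ matrix $A$ and every open set $\Omega \supset \Sp(A)$,
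\[
K(\Omega) \le \Kcut(\Omega) \le c\,n_\Omega\,K(\Omega) \le c\,n\,K(\Omega) .
\]
\end{theorem}

\begin{proof}
Only the middle inequality needs proof. Fix a cutoff $\chi$ and put $U = \Omega \setminus \Sp(A)$. The set of all cutoffs is
$\chi + C_c^\infty(U)$. So $\pi\Kcut(\Omega)$ is the distance in $L^1(U,\|R\|\,d\omega)$ from $\dbar\chi$ to the subspace
$\dbar C_c^\infty(U)$. By the Hahn--Banach theorem there is a function $g$ on $U$, annihilating this subspace, with
\begin{equation}
|g| \le \|R\| ,~~~~ \Kcut(\Omega) = -\frac1\pi \int_U g\,\dbar\chi\,d\omega . \label{dual}
\end{equation}
By Weyl's lemma $g$ is analytic in $U$. Since $|pg| \le \|\Phi\|$, the product $pg$ extends analytically to $\Omega$.

Take the partition of unity from Theorem \ref{thm:entries}(b) if $\Omega$ is bounded, and from Theorem \ref{thm:entries}(a) otherwise.
By (\ref{dual}),
\[
\Kcut(\Omega) = \sum_{j=1}^J I_j ,~~~~ I_j := -\frac1\pi \int_U g\,\dbar\big( (\chi-1)\varphi_j \big)\,d\omega .
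\]
Each integrand is bounded, and vanishes near $\Sp(A)$ and outside a bounded set. Since $J \le c\,n_\Omega$, it is enough to show that
$|I_j| \le c\,K(\Omega)$.

If $\Omega$ is bounded and $\supp\varphi_j$ misses $\partial\Omega$, then the restriction of $(\chi-1)\varphi_j$ to $U$ belongs to
$C_c^\infty(U)$, and $I_j = 0$. For every other $j$ there is a dominating entry $\ell_j$. Put
\[
s_j := \ell_j(R) ,~~~~ h_j := \frac{g}{s_j} = \frac{pg}{\ell_j(\Phi)} .
\]
Because $\ell_j(\Phi)$ has no zeros near $\supp\varphi_j$, the function $h_j$ is analytic in the intersection of $\Omega$ with a
neighborhood of $\supp\varphi_j$. Also $|h_j| \le 4$ on $\Omega \cap \supp\varphi_j$. For $w \in \Omega$, define
\[
f_j(w) := \varphi_j(w)h_j(w) + \frac1\pi \int_\Omega \frac{h_j(z)\,\dbar\varphi_j(z)}{z-w}\,d\omega(z) .
\]
In $\Omega$, the $\dbar$-derivatives of the two terms are $h_j\dbar\varphi_j$ and $-h_j\dbar\varphi_j$. So $f_j$ is analytic in $\Omega$,
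and property (i) gives $\|f_j\|_\Omega \le c$.

We claim that $I_j = \ell_j(f_j(A))$. The function $(\chi-1)s_j$ is smooth on all of $\C$, tends to $0$ at infinity, and has
$\dbar$-derivative $s_j\dbar\chi$. By Liouville's theorem it is the Cauchy transform of that derivative:
\[
(\chi(z)-1)s_j(z) = \frac1\pi \int \frac{s_j(w)\,\dbar\chi(w)}{z-w}\,d\omega(w) .
\]
Now (\ref{Pompeiu}), Fubini's theorem, and the identity $h_js_j = g$ give
\[
\ell_j(f_j(A)) = -\frac1\pi \int f_j s_j\,\dbar\chi\,d\omega
= -\frac1\pi \int_U \left( g\,\varphi_j\,\dbar\chi + g\,(\chi-1)\,\dbar\varphi_j \right) d\omega = I_j .
\]
Hence $|I_j| \le \|f_j(A)\| \le c\,K(\Omega)$.
\end{proof}

\subsection{The Integral over the Boundary}
Here integrals and means over $\partial\Omega$ are taken with respect to length.

\begin{theorem} \label{thm:bdy}
Suppose that $\Omega \supset \Sp(A)$ is bounded and that $\partial\Omega$ is contained in an $M$-regular curve. Then (\ref{bdyintro})
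holds, with $c_M$ depending only on $M$.
\end{theorem}

\begin{proof}
Use the partition from Theorem \ref{thm:entries}(b), and let $\lambda > 0$. For each $j$ such that $\supp\varphi_j$ meets
$\partial\Omega$, and for $q = 0,1,2,3$, consider the compact set
\[
S = \{ z \in \partial\Omega \cap \supp\varphi_j : \|R(z)\| \ge \lambda ,~ |\arg( i^{-q}\ell_j(R(z)) )| \le \pi/4 \} .
\]
Let $\mu$ be given by Theorem \ref{thm:david}, and let $f(w) = \int (z-w)^{-1}d\mu(z)$. Then $f$ is analytic in $\Omega$,
$\|f\|_\Omega \le 1$, and $f(A) = \int R\,d\mu$. Therefore
\[
K(\Omega) \ge \left| \int \ell_j(R)\,d\mu \right| \ge \frac{\lambda}{4\sqrt2}\,\mu(S) .
\]
Summing over $j$ and $q$, and changing $c_M$, we find that
\[
\operatorname{length}\{ z \in \partial\Omega : \|R(z)\| \ge \lambda \} \le c_M\,n_\Omega K(\Omega)/\lambda .
\]
The integral of the left side over $\lambda > 0$ is $2\pi\Kbdy(\Omega)$. Values of $\lambda$ below half the mean of $\|R\|$ contribute at most
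half of this, and values above the maximum contribute nothing. Integrating the bound over the remaining values gives (\ref{bdyintro}).
\end{proof}

For bounded convex sets $c_M$ is an absolute constant. For such a set with $m$ disks removed, it depends only on $m$, since the
$m+1$ convex curves can be joined by $m$ segments. On the boundary of a pseudospectrum the logarithm equals $\log 2$. In general it cannot be omitted:
for the $1$ by $1$ matrix $(a)$ and the unit disk, $K = 1$, while $\Kbdy$ grows like $\log(1/(1-|a|))$.

\subsection{The Best Contour}
For simply connected sets there is a direct argument with an explicit constant. It starts from a resolvent estimate in terms of a
Blaschke product, of a kind that is well known for the disk \cite{Nikolski,Szehr}. The treatment of the level curves is the
standard isoperimetric one; compare \cite{Kulikov}.

\begin{theorem} \label{thm:contour}
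If $\Sp(A) \subset \Omega \ne \C$ and every component of $\Omega$ is simply connected, then $\Kcon(\Omega) \le 15\,n\,K(\Omega)$.
\end{theorem}

\begin{proof}
Let $\Omega'$ be the union of the components that contain eigenvalues. On each of them, let $\phi$ be a conformal map onto the unit disk,
and let $\rho = 2|\phi'|/(1-|\phi|^2)$ be the hyperbolic density. Let $B$ be the finite Blaschke product in $\phi$ whose zeros are the zeros of $p$ in
that component, with their multiplicities. Set $B = 0$ on $\Omega \setminus \Omega'$. Then $B(A) = 0$.

For $z \in \Omega' \setminus \Sp(A)$, the function $f(\zeta) = (B(z)-B(\zeta))/(z-\zeta)$ satisfies $f(A) = B(z)R(z)$. By the maximum
principle, $\|f\|_\Omega \le (1+|B(z)|)/\dist(z,\partial\Omega)$. Koebe's theorem gives $1/\dist(z,\partial\Omega) \le 2\rho(z)$, so
\begin{equation}
\|R(z)\| \le 2K(\Omega)\left( 1 + |B(z)|^{-1} \right)\rho(z) . \label{Blaschke}
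\end{equation}

Put $G = -\log|B|$ on $\Omega'$ and $d = \deg p \le n$. For all but finitely many $\tau > 0$, the set $\{G > \tau\}$ is smoothly bounded. It contains
$\Sp(A)$ and has compact closure in $\Omega$. Let $\Gamma_\tau$ be its boundary, $l(\tau)$ the hyperbolic length of $\Gamma_\tau$, and $a(\tau)$ its
hyperbolic area. By the argument principle $\int_{\Gamma_\tau}|\nabla G|\,|dz| = 2\pi d$, and by the coarea formula
$-a'(\tau) = \int_{\Gamma_\tau}\rho^2|\nabla G|^{-1}|dz|$. The hyperbolic isoperimetric inequality $a \le l$ and the Cauchy--Schwarz inequality give
\[
a(\tau)^2 \le l(\tau)^2 \le -2\pi d\,a'(\tau) .
\]
Thus $(1/a)' \ge 1/(2\pi d)$, so $a(1/2) \le 4\pi d$ and $\int_{1/2}^1 l(\tau)^2 d\tau \le 8\pi^2d^2$.
Hence $l(\tau) \le 4\pi d$ for some noncritical $\tau \in [\frac12,1]$. For this $\tau$, (\ref{Blaschke}) yields
\[
\frac{1}{2\pi}\int_{\Gamma_\tau}\|R\|\,|dz| \le 4(1+e)\,d\,K(\Omega) \le 15\,n\,K(\Omega) . \qedhere
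\]
\end{proof}

\subsection{When the Resolvent Is Close to a Rank One Matrix} \label{rankone}
In this subsection we use the 2-norm and take $n \ge 2$. Let $\sigma_1 \ge \sigma_2 \ge \cdots$ be the singular values of $R(z)$, with
orthonormal singular vectors satisfying $Rv_k = \sigma_ku_k$.

\begin{theorem} \label{thm:rankone}
On the open set where $z \notin \Sp(A)$ and $\sigma_1 > \sigma_2$, the measure $\nu$ has density
\begin{equation}
\frac{d\nu}{d\omega} = \frac1\pi \sum_{k \ge 2} \frac{\sigma_k^2\left( |v_k^*u_1|^2 + |v_1^*u_k|^2 \right)}{1 - \sigma_k^2/\sigma_1^2} . \label{density}
\end{equation}
Consequently, suppose that $\Omega$ is bounded, that $\partial\Omega$ is covered by disks $D(z_i,\rho_i)$, $i = 1,\ldots,N$, and that $\sigma_2 \le \sigma_1/2$ on
$V \setminus \Sp(A)$, where $V = \bigcup_i D(z_i,4\rho_i)$. Then
\[
n_\Omega \le N + \int_V \sigma_2^2\,d\omega .
\]
\end{theorem}

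\begin{proof}
The number $\lambda = \sigma_1^2$ is a simple eigenvalue of $R^*R$. Write $b_{jk} = u_j^*R'v_k$. Since $R$ is analytic, first and second order
perturbation theory give $\partial\lambda = \sigma_1b_{11}$ and
\[
\partial\dbar\lambda = \sum_{k \ge 1}|b_{k1}|^2 + \sum_{k \ge 2}\frac{\sigma_1^2|b_{1k}|^2 + \sigma_k^2|b_{k1}|^2}{\sigma_1^2-\sigma_k^2} .
\]
Therefore
\[
\pi\frac{d\nu}{d\omega} = \partial\dbar\log\lambda = \frac{\partial\dbar\lambda}{\lambda} - \frac{|\partial\lambda|^2}{\lambda^2}
= \sum_{k \ge 2}\frac{|b_{k1}|^2 + |b_{1k}|^2}{\sigma_1^2-\sigma_k^2} .
\]
Since $R' = -R^2$, we have $b_{jk} = -\sigma_j\sigma_k\,v_j^*u_k$, and (\ref{density}) follows. If $\sigma_2 \le \sigma_1/2$, the right side of (\ref{density})
is at most $\frac{8}{3\pi}\sigma_2^2 \le \sigma_2^2$. As $\nu$ has no atoms, $\nu(V) \le \int_V\sigma_2^2\,d\omega$.
\end{proof}

It follows that for a fixed bounded $\Omega$, the factors $n_\Omega$ in Theorems \ref{thm:main} and \ref{thm:bdy} are bounded independently of $n$ and of the size of
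$\|R\|$, provided that $\sigma_2$ is uniformly bounded and at most $\sigma_1/2$ on a fixed neighborhood of $\partial\Omega$.

Toeplitz matrices $A_n$ with a fixed continuous symbol give examples. If the symbol curve avoids $z$ and winds around it $\pm1$ times, then the smallest
singular value of $zI-A_n$ tends to $0$ and the next one stays away from $0$. This is the splitting phenomenon of Roch and Silbermann \cite[Chapter 4]{BS}.
It holds uniformly on compact sets of such $z$, since singular values are Lipschitz functions of $z$. So if a bounded set $\Omega$ contains the spectra, and
$\partial\Omega$ lies in this region, then $\Kcut(\Omega)/K(\Omega)$ remains bounded as $n \to \infty$. For a tridiagonal Toeplitz matrix whose symbol curve is a nondegenerate ellipse, any
open set that contains the focal segment and has its closure inside the ellipse will do.

\section{Applications} \label{applications}

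\subsection{Pseudospectra Determine the Optimal $K$}
When two matrices are involved, we indicate the matrix by a subscript.

\begin{corollary} \label{cor:compare}
Let $A$ be $n$ by $n$, let $\tilde A$ be a square matrix of any size, and let $\Omega$ be an open set containing both spectra. If
$\|R_{\tilde A}\| \le \beta\|R_A\|$ on $\Omega$ off the spectra, then $K_{\tilde A}(\Omega) \le c\,\beta\,n\,K_A(\Omega)$.
\end{corollary}

\begin{proof}
The hypothesis forces $\Sp(\tilde A) \subset \Sp(A)$, so every cutoff for $A$ is a cutoff for $\tilde A$. Hence $K_{\tilde A}(\Omega)$ is at most $\beta$ times the value of
$\Kcut(\Omega)$ for $A$. Apply Theorem \ref{thm:main}.
\end{proof}

Next comes a Kreiss matrix theorem. For bounded $\Omega$ and $z \notin \Sp(A)$, let
\[
N(z) := \inf\{ \|f\|_\Omega : f \mbox{ analytic in } \Omega,~ f(A) = R(z) \} .
\]
This is the value of a scalar interpolation problem, and it depends only on $z$, $\Omega$ and $p$. It takes the place of the function
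$1/\dist(z,\Omega)$ in the classical theorem.

\begin{corollary}
Let $\Omega \supset \Sp(A)$ be any bounded open set, and let ${\cal K}$ be the supremum of $\|R(z)\|/N(z)$ over $z \in \Omega \setminus \Sp(A)$. Then
${\cal K} \le K(\Omega) \le c\,n\,{\cal K}$.
\end{corollary}

\begin{proof}
The first inequality is immediate. For the second, give the algebra of polynomials in $A$ the norm $Y \mapsto \inf\{\|f\|_\Omega : f(A) = Y\}$. This algebra has dimension
at most $n$, its norm is submultiplicative, and $I$ has norm one. The operator of multiplication by $A$ on it has optimal $K$ value $1$ and resolvent norm $N(z)$. Our results hold for every
induced norm, so Corollary \ref{cor:compare} applies, with this operator in the role of $A$ and with $\beta = {\cal K}$.
\end{proof}

\subsection{The Standard Pseudospectral Bound}
Let $\Lambda_\epsilon = \{ z : \|R(z)\| > 1/\epsilon \}$, with the eigenvalues included, and let ${\cal L}_\epsilon$ be the length of the level set $\|R\| = 1/\epsilon$.
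For $\Omega = \Lambda_\epsilon$, (\ref{Kbdy}) is the familiar bound ${\cal L}_\epsilon/(2\pi\epsilon)$ \cite{TE}. Averaging over $\epsilon$ gives a converse that needs no
assumption on the shape of the pseudospectrum.

\begin{theorem} \label{thm:pseudo}
For every open $\Omega \supset \Sp(A)$ and every $t > 0$,
\begin{equation}
|\Lambda_t \setminus \Omega| \le c\,n\,t^2K(\Omega)^2 . \label{area}
\end{equation}
For every $\epsilon > 0$,
\[
K(\Lambda_{2\epsilon}) \le \frac{1}{\log2}\int_\epsilon^{2\epsilon}\frac{{\cal L}_t}{2\pi t}\,\frac{dt}{t} \le c\,n\,K(\Lambda_\epsilon) .
\]
\end{theorem}

\begin{proof}
Use Theorem \ref{thm:entries}(a). Let $s_j = \ell_j(R)$, and let $S$ be the compact set of points $z \in \supp\varphi_j \setminus \Omega$ with $\|R(z)\| \ge 1/t$. The function
\[
f(w) = \int_S \frac{\overline{s_j(z)}}{|s_j(z)|}\,\frac{d\omega(z)}{z-w}
\]
is analytic in $\Omega$, and by (\ref{areaineq}) it is bounded by $2\sqrt{\pi|S|}$. Since $\ell_j(f(A)) = \int_S|s_j|\,d\omega \ge |S|/(4t)$, we get
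$|S| \le 64\pi t^2K(\Omega)^2$. Summing over $j$ proves (\ref{area}).

Now let $v = \log\|R\|$ and $T = \min(\max(v+\log(2\epsilon),0),\log2)$. The function $T$ is Lipschitz, has compact support, and equals $\log2$ near $\Sp(A)$.
Apply (\ref{Pompeiu}) with the Lipschitz cutoff $\max(T-\eta,0)/(\log2-\eta)$, use the coarea formula, and let $\eta \to 0$. This gives the bound on $K(\Lambda_{2\epsilon})$.

The distribution $\frac{1}{2\pi}\Delta v$ is $\nu$ minus the counting measure of the zeros of $p$. Hence
\[
\int|\nabla T|^2d\omega = \int\nabla T\cdot\nabla v\,d\omega = -\int T\,\Delta v \le 2\pi n\log2 .
\]
Moreover $\nabla T = 0$ almost everywhere outside $\Lambda_{2\epsilon} \setminus \Lambda_\epsilon$. By the coarea formula, the Cauchy--Schwarz inequality, and (\ref{area}),
\[
\int_\epsilon^{2\epsilon}{\cal L}_t\,\frac{dt}{t} = \int|\nabla T|\,d\omega \le \left( 2\pi n\log2\;|\Lambda_{2\epsilon}\setminus\Lambda_\epsilon| \right)^{1/2} \le c\,n\,\epsilon\,K(\Lambda_\epsilon) .
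\]
Dividing by $2\pi\epsilon\log2$ finishes the proof.
\end{proof}

\subsection{The Factor $n$ Is Necessary}
We use the 2-norm from here on. We construct two matrices with identical pseudospectra whose optimal $K$ values differ by a factor of order $n$. Thus no
formula that uses only resolvent norms can improve on the order in Theorem \ref{thm:main}.

Let $k$ be even, and let $\lambda_j = 1 + j/k$ for $j = 1,\ldots,k$. Let $D = \operatorname{diag}(\lambda_j)$, let $e$ be the vector of ones, and let $b_j = (-1)^j\lambda_j$. Define
\[
A_0 = \left[ \begin{array}{ccc} 0 & \sqrt k\,e^T & 0 \\ 0 & D & \sqrt k\,b \\ 0 & 0 & 0 \end{array} \right] ,~~~~
A_1 = \bigoplus_{j=1}^k \left[ \begin{array}{cc} \lambda_j & 21k \\ 0 & 0 \end{array} \right] .
\]
Put $\delta = \min_j|z-\lambda_j|$ and $w_j = 1/(z-\lambda_j)$. The $(1,2)$ and $(2,3)$ blocks of $R_{A_0}(z)$ have norms at most $k/(|z|\delta)$ and $2k/(|z|\delta)$. The $(1,3)$ entry is
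\begin{equation}
\frac{k}{z^2}\sum_j(-1)^j\lambda_jw_j = \frac kz\sum_j(-1)^jw_j . \label{corner}
\end{equation}
For nonreal $z$ the points $w_j$ lie in order on a circle. They are therefore the vertices of a convex polygon inside a disk of radius $1/\delta$, and the alternating sum is at most the perimeter, which is at most
$2\pi/\delta$. By continuity this bound also holds for real $z$. So
\[
\|R_{A_0}(z)\| \le \max\left( \frac{1}{|z|},\frac1\delta \right) + \frac{10k}{|z|\delta} .
\]
A $2$ by $2$ triangular matrix with diagonal entries $\alpha,\alpha'$ and off-diagonal entry $\beta$ has norm at least
\[
\tfrac12(|\alpha|+|\alpha'|+|\beta|) \ge \max(|\alpha|,|\alpha'|) + \tfrac12(|\beta|-|\alpha-\alpha'|) .
\]
Applying this to the block whose $\lambda_j$ is nearest to $z$ gives
\[
\|R_{A_1}(z)\| \ge \max\left( \frac{1}{|z|},\frac1\delta \right) + \frac{21k-2}{2|z|\delta} \ge \|R_{A_0}(z)\| .
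\]
Hence $A_0 \oplus A_1$ and $0 \oplus A_1$, both taken of size $n = 3k+2$, have identical pseudospectra.

Let $\Omega$ be a union of disjoint disks about $0,\lambda_1,\ldots,\lambda_k$. If $\|f\|_\Omega \le 1$, then $\|f(0 \oplus A_1)\| \le 1+42k$. Now take $f = (-1)^j$ on the disk about $\lambda_j$ and $f = 0$
on the disk about $0$. By (\ref{corner}), the $(1,3)$ entry of $f(A_0)$ is $k\sum_j\lambda_j^{-1} \ge k^2/2$. The ratio of the two optimal $K$ values is therefore at least $k/86$.

\subsection{Removing Many Disks}
Finally we show that contours cannot replace complex cutoffs in Theorem \ref{thm:main}. Consider the $4^q$ squares of side $4^{-q}$ in generation $q$ of the four corner Cantor set.
Let $E$ be the union of their inscribed closed disks, translated so that one disk is centered at $0$. Let
\[
\Omega = \{0\} \cup \{ z \ne 0 : 1/z \notin E \} ,~~~~ A = \left[ \begin{array}{cc} 0 & t \\ 0 & 0 \end{array} \right] ,~~t>0 .
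\]
Then $\Omega$ is a disk with $m = 4^q-1$ circular holes. Since $f(A) = f(0)I + f'(0)A$, we have $K(\Omega) \le 1+t\gamma(E)$, where $\gamma$ denotes analytic capacity.
Mateu, Tolsa, and Verdera \cite{MTV} proved that the union of the squares has analytic capacity at most $c/\sqrt q$, so the same is true of $E$.

On the other hand, $\|R(z)\| \ge t/|z|^2$. So the integral of $\|R\|$ over an admissible contour is at least $t$ times the length of its image under $1/z$. This image separates $E$ from
infinity. The projections of the squares onto a line of slope $2$ have disjoint interiors, so the projection of $E$ has length $1$. Every line that meets $E$ meets the image at least twice, and so the image has length at least $2$.
Thus $\Kcon(\Omega) \ge t/\pi$. Taking $t = 1/\gamma(E)$ gives
\[
\frac{\Kcon(\Omega)}{K(\Omega)} \ge \frac{1}{2\pi\gamma(E)} \ge c\sqrt{\log m} ,
\]
whereas $\Kcut(\Omega)/K(\Omega)$ is bounded by an absolute constant.

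\section{Summary and Concluding Remarks} \label{summary}
On any open set containing the spectrum, the optimal $K$ value can be read from the resolvent norm to within a factor of order $n$. The formula that achieves this is Cauchy's, with an
optimized complex cutoff. The reason is that $O(n)$ fixed entries account for the norm of the resolvent in the whole plane. Only the entries needed along $\partial\Omega$ matter, and where the resolvent is close to rank one
their number is governed by the second singular value. Under the hypotheses of section \ref{rankone} and Theorem \ref{thm:bdy}, the failure of the double layer bounds to improve much on (\ref{Kbdy}), observed in \cite{GW,CG2}, is
therefore not a defect of that method.

The absolute constants obtained in section \ref{entries} are very large, and we have not tried to reduce them. Our results give orders of magnitude and do not predict the particular ratios computed in \cite{GW}.
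We do not know the best constants in Theorems \ref{thm:main} and \ref{thm:contour}. Nor do we know whether $\sqrt{\log m}$ is the true order of the loss from using contours on sets with $m$ holes.

\end{document}
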